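# Allocating Protection Resources Beyond the 1 − 1/e Guarantee When Capacity Is Multi-State and Protection Is Gradual

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic facility protection problem of Medal, Pohl and Rossetti, a budget is spent on protecting facilities, one of a listed set of hazard scenarios occurs, and the surviving capacity supplies a transportation problem. Each facility has $n$ capacity modules, which survive independently with a probability that is concave in the protection received. The known worst-case guarantee is $1-1/e\approx0.632$. We determine when it can be improved.

Suppose that one unit of protection raises a survival probability by at most $\delta$. For every $n\ge2$ and $\delta<1$, we give a deterministic polynomial-time algorithm with an explicit ratio above $1-1/e$. If $n=1$ or $\delta=1$, any constant improvement is NP-hard.

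When protection is continuous and $n\ge2$, the ratio exceeds 0.665. If, in addition, demands are whole multiples of a common module size, a randomized algorithm comes arbitrarily close to $1-n^ne^{-n}/n!$, and exceeding this constant is NP-hard. The constant is 0.729 for three capacity states and tends to 1 as $n$ grows.

**Keywords:** Facility protection; Stochastic programming; Decision-dependent uncertainty; Approximation algorithms

## 1 Introduction

This paper concerns how well the *probabilistic facility protection problem* (PFPP) of Medal *et al.* (2016) can be solved in polynomial time. The problem has three distinguishing features: (1) protection comes in several levels, (2) protection changes the odds of damage and need not prevent it, and (3) a damaged facility may keep part of its capacity. We show that these features permit better worst-case guarantees than are possible in the all-or-nothing model.

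### 1.1 Background and Motivation

A planner who reinforces relief warehouses changes the distribution of the capacity that a storm will leave behind. The resulting stochastic program is non-convex and has exponentially many capacity outcomes. The main theoretical result of Medal *et al.* (2016, Theorem 1 and Corollary 3) is that the objective is submodular for binomial capacities, so that greedy allocation earns a $1-1/e$ fraction of the optimum.

That bound is the same for two capacity states as for a hundred. It is also the same whether a unit of protection has a slight effect or a decisive one. It is natural to ask whether it reflects the real difficulty of the problem.

### 1.2 Related Literature

The ratio $1-1/e$ is due to Nemhauser *et al.* (1978), and it is optimal for maximum coverage (Feige, 1998). It extends to diminishing-returns functions on the integer lattice (Soma and Yoshida, 2018) and on continuous domains (Bian *et al.*, 2017). Bounded curvature gives a better ratio (Sviridenko *et al.*, 2017), but the curvature of the PFPP can be arbitrarily close to 1.

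Hikima *et al.* (2024) obtain $1-1/e$ for a related pricing problem with decision-dependent binomial capacities and a matching second stage. We know of no earlier constant above $1-1/e$ for the PFPP.

Better ratios are known for variants of coverage. Barman *et al.* (2022) obtain $1-\ell^\ell e^{-\ell}/\ell!$ when every element may be covered $\ell$ times. Dudycz *et al.* (2020) and Barman *et al.* (2021) prove tight bounds for concave coverage functions, including $(1-e^{-\theta})/\theta$ when each covering attempt succeeds with probability $\theta$. Both constants reappear below.

Those models have no capacities shared among demand points. Moreover, the parameter $\ell$ measures demand, whereas our $n$ counts capacity modules, and our guarantees allow unit demands. With unit demands, the mean-value relaxation can have a gap approaching $1-1/e$ for every $n$. An example is one demand point served by $J\to\infty$ facilities whose unit modules survive with probability $1/(nJ)$.

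We borrow four ideas.

- Constraint (3e) below is modeled on a constraint of Jaillet and Lu (2014) for online matching; see also Yan (2026). Its validity in our setting needs a new argument.
- Concavity under Poisson sampling, and its proof through discrete Hessians, are due to Dughmi *et al.* (2011) for sums of matroid rank functions. For weighted matchings, concavity also follows from an identity of Dütting, Feldman and Molina, quoted as Equation (3) in Feldman and Molina (2026).
- We use pipage rounding (Ageev and Sviridenko, 2004; Calinescu *et al.*, 2011).
- Our reduction adapts those of Feige (1998), Dudycz *et al.* (2020) and Barman *et al.* (2021), so that it applies to fractional allocations and random capacities.

### 1.3 Contributions

All results concern binomial capacities, concave survival probabilities, explicitly listed hazard scenarios and a transportation second stage.

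1. For discrete protection with $n\ge2$ and $\delta<1$, we beat $1-1/e$ deterministically, for arbitrary module sizes, demands and utilities (Theorem 1).
2. Unless P = NP, neither $n\ge2$ nor $\delta<1$ can be dropped (Corollary 2).
3. For continuous protection and demands that are whole multiples of a common module size, we find the exact randomized approximation threshold, assuming NP ≠ RP (Corollaries 1 and 2). It is
$$\gamma_n=1-\frac{n^ne^{-n}}{n!}.$$

## 2 Problem Description and Model

### 2.1 Uncertainty

Let $\mathcal J=\{1,\dots,J\}$ be the set of facilities. Facility $j$ consists of $n$ *modules* of size $c_j>0$, so it has $n+1$ capacity states. Hazard scenario $s\in\mathcal S$ occurs with probability $\pi_s$.

Given $s$ and the protection allocation $\boldsymbol y$, all modules survive independently. Those of facility $j$ survive with probability $f_{js}(y_j)\in[0,1]$, where $f_{js}$ is non-decreasing and concave. The number of survivors at $j$ is therefore $N_j^s\sim\mathrm{Bin}(n,f_{js}(y_j))$.

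### 2.2 Second Stage

Demand point $i\in\mathcal I$ has demand $e_i>0$ and receives utility $u_{ij}\ge0$ per unit shipped from $j$. For module counts $\mathbf k\in\mathbb Z_+^J$, which we allow to exceed $n$, let

$$h(\mathbf k)=\max\Big\{\sum_{i,j}e_iu_{ij}X_{ij}:\ \sum_ie_iX_{ij}\le c_jk_j\ \ \forall j,\quad\sum_jX_{ij}\le1\ \ \forall i,\quad X\ge0\Big\}.\tag{1}$$

The function $h$ is bounded, non-decreasing and concave.

Medal *et al.* (2016) also include a dummy facility with utilities $u_{i,J+1}\ge0$. Their second-stage value is a non-negative constant plus (1) with utilities $(u_{ij}-u_{i,J+1})_+$. Our guarantees therefore carry over to their formulation.

### 2.3 First Stage

The problem is to maximize

$$\mathcal Q(\boldsymbol y)=\sum_s\pi_s\,\mathbb E\,h(\mathbf N^s)\quad\text{subject to}\quad\sum_jy_j\le b,\quad\boldsymbol y\ge\mathbf0.\tag{2}$$

We write OPT for the optimal value and consider two versions.

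In the *discrete PFPP*, $b$ and $K$ are positive integers, $y_j\in\{0,\dots,K\}$, and each $f_{js}$ is given as a table. We are also given a *step bound* $\delta\in(0,1]$ such that $f_{js}(k)-f_{js}(k-1)\le\delta$ for all $j,s,k$. Put

$$\theta=1-(1-\delta)^n,\qquad\nu=\theta/\delta.$$

The value $\delta=1$ is needed only if a single unit can turn certain failure into certain survival.

In the *continuous PFPP*, $y_j\in[0,b]$ is real, and each $f_{js}$ can be evaluated at rational points in polynomial time.

All data are rational. "Polynomial time" means polynomial in the input size and $n$, and in $1/\delta$ and $1/\varepsilon$ where these appear.

**Definition 1.** An instance is *integral* if all modules have the same size $c$ and every demand is an integer multiple of $c$.

For example, an instance is integral if capacities range over $\{0,1,\dots,n\}$ and demands are whole numbers.

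## 3 Model Properties

### 3.1 Thinning and Layers

**Lemma 1.** *Suppose that a random set of modules is retained, independently of which modules survive, and that each module is retained with probability at least $\alpha$. Then using only the retained survivors preserves at least an $\alpha$ fraction of the expected second-stage value.*

*Proof.* See Appendix A. □

In the discrete PFPP we cut each survival probability into *layers*. Facility $j$ has two kinds:

- $K$ *paid* layers, the $k$th of which has width $f_{js}(k)-f_{js}(k-1)$ in scenario $s$;
- $\lceil1/\delta\rceil$ *free* layers, which share the width $f_{js}(0)$ equally.

Let $\mathcal G_j$ be the set of layers of $j$ and $\mathcal G=\bigcup_j\mathcal G_j$. Layer $g$ belongs to facility $j(g)$ and has width $d_{gs}\le\delta$. Define

$$\Xi=\Big\{\boldsymbol\xi\in[0,1]^{\mathcal G}:\ \xi_g=1\text{ for free }g,\ \ \sum_{g\text{ paid}}\xi_g\le b\Big\}.$$

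For a binary $\boldsymbol\zeta\in\Xi$, let $y_j(\boldsymbol\zeta)$ be the number of paid layers of $j$ that it selects. The allocation $\boldsymbol y(\boldsymbol\zeta)$ is feasible. The next lemma says that treating layers as independent can only underestimate its value.

**Lemma 2.** *Let $R_{gs}\sim\mathrm{Bin}(n,d_{gs})$ be independent. For every binary $\boldsymbol\zeta\in\Xi$,*

$$\mathcal Q(\boldsymbol y(\boldsymbol\zeta))\ge\sum_s\pi_s\,\mathbb E\,h\Big(\big(\textstyle\sum_{g\in\mathcal G_j}\zeta_gR_{gs}\big)_{j\in\mathcal J}\Big).$$

*Proof.* See Appendix A. □

### 3.2 A Linear Relaxation for the General Case

An *outcome* is a pair $a=(g,r)$ with $1\le r\le n$. It represents the event that layer $g$ saves exactly $r$ modules. Write $j(a)=j(g)$ and

$$w_{sa}=\xi_g\binom nr d_{gs}^{\,r}(1-d_{gs})^{n-r},$$

which is linear in $\boldsymbol\xi$. The variable $x_{sia}$ represents the expected fraction of demand $i$ served through outcome $a$ in scenario $s$. For $\kappa\in[0,1]$, define

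$$
\begin{aligned}
\mathrm{LP}(\kappa)=\max_{\boldsymbol\xi\in\Xi,\ x}\quad&\sum_{s,i,a}\pi_se_iu_{i,j(a)}x_{sia}&&&&\text{(3a)}\\
\text{s.t.}\quad&0\le x_{sia}\le w_{sa}&&\forall s,i,a,&&\text{(3b)}\\
&\sum_ie_ix_{sia}\le r\,c_{j(a)}w_{sa}&&\forall s,\ a=(g,r),&&\text{(3c)}\\
&\sum_ax_{sia}\le1&&\forall s,i,&&\text{(3d)}\\
&\sum_a(2x_{sia}-w_{sa})_+\le\kappa&&\forall s,i.&&\text{(3e)}
\end{aligned}
$$

With one auxiliary variable for each positive part, this is a linear program of polynomial size.

Constraint (3e) is the source of the improvement. It limits how much a demand point can rely on outcomes that serve more than half of its demand when they occur. For $n\ge2$, put

$$\beta_n=1+(n-1)\big(1-2^{-1/(n-1)}\big).$$

**Lemma 3.** *Let $n\ge2$. Then $\mathrm{LP}(\kappa)\ge\mathrm{OPT}$ if either (a) $\kappa\ge1/(2-\theta)$, or (b) $\kappa\ge2-\beta_n+2Jn^2\delta$.*

*Proof.* See Appendix A. □

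### 3.3 A Concave Relaxation for the Integral Case

Let $F(\boldsymbol\lambda)=\mathbb E\,h(\mathbf P)$, where the $P_j\sim\mathrm{Poi}(\lambda_j)$ are independent. Let $\Delta_jh(\mathbf k)=h(\mathbf k+\mathbf e_j)-h(\mathbf k)$.

The following fact is known (see Section 1.2). We include a proof based on the exchange property of assignment problems (Murota, 2003).

**Lemma 4.** *In an integral instance, $\Delta_j\Delta_kh\le0$ for all $j,k$, and $F$ is concave on $\mathbb R_+^J$.*

*Proof.* See Appendix A. □

Put $\gamma_{n,\delta}=\frac1n\mathbb E\min\{n,\mathrm{Poi}(\nu)\}$.

**Lemma 5.** *If the $N_j\sim\mathrm{Bin}(n,p_j)$ are independent, then $F(\nu\mathbf p)\ge\gamma_{n,\delta}\,\mathbb E\,h(\mathbf N)$. Moreover, $\gamma_{n,\delta}\ge\gamma_n-(n-1)\delta/2$.*

*Proof.* See Appendix A. □

## 4 Solution Methods

Both algorithms finish with pipage rounding, in the following standard form. Call a polynomial $W$ *admissible* if it is multilinear and, on $[0,1]^{\mathcal G}$, is non-decreasing with non-positive mixed second derivatives.

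**Lemma 6.** *Let $W$ be admissible and $\boldsymbol\xi\in\Xi$. In polynomial time, without evaluating $W$, one can draw a binary $\boldsymbol\zeta\in\Xi$ with $\mathbb E\,W(\boldsymbol\zeta)\ge W(\boldsymbol\xi)$. If $W$ can be evaluated in polynomial time, one can ensure $W(\boldsymbol\zeta)\ge W(\boldsymbol\xi)$ deterministically.*

*Proof.* See Appendix A. □

### 4.1 Linear Programming Algorithm

Given an optimal solution of (3), fix the *offers* $q_{sia}=x_{sia}/w_{sa}\in[0,1]$, with $0/0=0$. For $\boldsymbol\zeta\in[0,1]^{\mathcal G}$, define $V_{sig}\in\{0,\frac12,1\}$, independently over $g$, as follows.

- Activate $g$ with probability $\zeta_g$, and draw $r\sim\mathrm{Bin}(n,d_{gs})$.
- If $g$ is inactive or $r=0$, set $V_{sig}=0$.
- Otherwise, round $q_{si(g,r)}$ at random to an adjacent multiple of $\frac12$, preserving its mean, and call the result $V_{sig}$.

Let

$$W(\boldsymbol\zeta)=\sum_{s,i}\pi_se_i\int_0^\infty\mathbb E\min\Big\{1,\sum_{g:\,u_{i,j(g)}>v}V_{sig}\Big\}\,dv.\tag{4}$$

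**Algorithm 1** (with parameter $\kappa$).

1. Solve (3), obtaining $\boldsymbol\xi$ and the offers.
2. Round $\boldsymbol\xi$ deterministically to $\boldsymbol\zeta$, using Lemma 6 and the function (4).
3. Return $\boldsymbol y(\boldsymbol\zeta)$.

Write $\rho(\beta)=1-\beta e^{-\beta}$. This function equals $1-1/e$ at $\beta=1$ and is strictly increasing for $\beta\ge1$.

**Lemma 7.** *For rational $\kappa\in[0,1]$, Algorithm 1 runs in polynomial time and returns an allocation of value at least $\rho(2-\kappa)\,\mathrm{LP}(\kappa)$.*

*Proof.* See Appendix A. □

**Theorem 1.** *For the discrete PFPP with $n\ge2$, a deterministic polynomial-time algorithm returns a feasible $\boldsymbol y$ with*

$$\mathcal Q(\boldsymbol y)\ge\big(1-\beta e^{-\beta}\big)\,\mathrm{OPT},\qquad\beta=1+\frac{(1-\delta)^n}{1+(1-\delta)^n}.$$

*The ratio is strictly greater than $1-1/e$ whenever $\delta<1$.*

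*Proof.* Apply Lemmas 3(a) and 7 with $\kappa=1/(2-\theta)$. □

For example, $n=2$ and $\delta=1/4$ give a ratio above 0.650. The algorithm never enumerates the $(n+1)^J$ joint capacity states.

### 4.2 Concave Programming Algorithm

For an integral instance, define

$$\Phi(\boldsymbol\xi)=\sum_s\pi_sF\Big(\big(\nu\textstyle\sum_{g\in\mathcal G_j}d_{gs}\xi_g\big)_{j\in\mathcal J}\Big).$$

By Lemma 4, $\Phi$ is concave.

**Algorithm 2.**

1. Approximately maximize $\Phi$ over $\Xi$ by projected stochastic gradient ascent.
2. Round the result at random to $\boldsymbol\zeta$, using Lemma 6.
3. Return $\boldsymbol y(\boldsymbol\zeta)$.

**Theorem 2.** *For integral instances of the discrete PFPP and every $\varepsilon>0$, Algorithm 2 can be run in polynomial time so that*

$$\mathbb E\,\mathcal Q(\boldsymbol y)\ge(\gamma_{n,\delta}-\varepsilon)\,\mathrm{OPT}\ge\Big(\gamma_n-\frac{(n-1)\delta}{2}-\varepsilon\Big)\mathrm{OPT}.$$

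*Proof.* See Appendix A. □

### 4.3 Continuous Protection

A continuous instance can be discretized with an arbitrarily small step bound, even if the functions $f_{js}$ have unbounded slope.

**Corollary 1.** *For the continuous PFPP and every $\varepsilon>0$, the following ratios are attainable in polynomial time:*

*(a) $\rho(\beta_n)-\varepsilon$, deterministically, for all instances with $n\ge2$, where $\rho(\beta_n)\ge\rho(3/2)>0.665$;*

*(b) $\gamma_n-\varepsilon$, in expectation, for integral instances.*

*Proof.* See Appendix A. □

## 5 Limits of Approximation

The hardness results follow from one construction. For $S\subseteq\mathcal J$, write $N(S)=\sum_{j\in S}N_j$.

**Lemma 8.** *Fix an integer $m\ge1$ and reals $\Lambda,\varepsilon>0$. Given a set $\mathcal J$, a positive integer $b_0$ and an explicitly listed distribution of subsets $S\subseteq\mathcal J$, it is NP-hard to distinguish the following cases.*

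- *Yes: some set of $b_0$ elements meets every listed $S$.*
- *No: every random vector $\mathbf N\in\mathbb Z_+^{\mathcal J}$ that is independent of $S$ and has $\mathbb E\,N(\mathcal J)\le\Lambda b_0$ satisfies*
$$\mathbb E\min\{m,N(S)\}\le\mathbb E\min\{m,\mathrm{Poi}(\Lambda)\}+\varepsilon.$$

*Proof.* See Appendix A. □

**Theorem 3.** *Fix $n\ge1$, a rational $\delta\in(0,1]$ and $\varepsilon>0$. Even for integral instances with one demand point, it is NP-hard to attain the ratio*

*(a) $\gamma_n+\varepsilon$, for the continuous PFPP or for the discrete PFPP with step bound $\delta$;*

*(b) $(1-e^{-\theta})/\theta+\varepsilon$, for the discrete PFPP with step bound $\delta$.*

*A randomized polynomial-time algorithm attaining either ratio in expectation would imply NP = RP.*

*Proof.* See Appendix A. □

**Corollary 2.**

*(a) Suppose P ≠ NP, and fix $n$ and $\delta$. The discrete PFPP has a polynomial-time algorithm with a constant ratio above $1-1/e$ if and only if $n\ge2$ and $\delta<1$.*

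*(b) Suppose NP ≠ RP, and fix $n$. For integral instances of the continuous PFPP, the supremum of the ratios attainable in randomized polynomial time is $\gamma_n$.*

*Proof.* We have $\gamma_1=1-1/e$, and $\delta=1$ gives $\theta=1$. Part (a) thus follows from Theorems 1 and 3. Part (b) follows from Corollary 1(b) and Theorem 3(a). □

Table 1: Guarantees for continuous protection, rounded down.

| Modules per facility, $n$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Previous guarantee | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |
| All instances, $\rho(\beta_n)$ | 0.665 | 0.675 | 0.679 | 0.685 | 0.688 |
| Integral instances, $\gamma_n$ (tight) | 0.729 | 0.775 | 0.804 | 0.874 | 0.960 |

## 6 Conclusions and Future Work

### 6.1 Discussion

Assuming P ≠ NP, the ratio $1-1/e$ is optimal for the discrete PFPP in exactly two cases. Either capacity is binary-state, or one unit of protection may turn certain failure into certain survival. These are the classical assumptions that the PFPP was designed to relax. Once both are excluded, a better ratio is available.

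### 6.2 Future Work

We have not determined the exact threshold for non-integral instances with $n\ge2$, or for a fixed step bound $\delta<1$ with $n\ge2$. Our reduction uses polynomially many hazard scenarios, so a fixed number of scenarios may allow better ratios. Finally, our proofs use the transportation structure of $h$, and we make no claim for an arbitrary submodular second stage.

## A Proofs

We use the following observation twice. Let $\varphi$ be concave on $\mathbb Z_+$, and let $X$ be a $\mathbb Z_+$-valued random variable with mean $p\le1$. Then

$$\mathbb E\,\varphi(X)\le\varphi(0)+p\,(\varphi(1)-\varphi(0))=\mathbb E\,\varphi(\mathrm{Ber}(p)).\tag{5}$$

**Proof of Lemma 1.** Fix the survivors and an optimal solution of (1). Divide the shipments of each facility equally among its surviving modules, and cancel the shipments of the modules that are not retained. The remaining plan is feasible for the retained survivors, and each shipment remains with probability at least $\alpha$. □

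**Proof of Lemma 2.** Fix $s$ and put $p_j=\sum_{g\in\mathcal G_j}\zeta_gd_{gs}$. By concavity of $f_{js}$, the widths of the paid layers of $j$ are non-increasing. Hence $p_j\le f_{js}(y_j(\boldsymbol\zeta))$, and lowering the survival probabilities to $p_j$ cannot raise $\mathbb E\,h$.

Now take the modules one at a time. Replace each module's $\mathrm{Ber}(p_j)$ indicator by a sum of independent $\mathrm{Ber}(\zeta_gd_{gs})$ variables over $g\in\mathcal G_j$. By (5), applied conditionally on all other variables, no replacement raises $\mathbb E\,h$. The final counts have the distribution in the lemma. □

**Proof of Lemma 3.** Let $\boldsymbol y^*$ be optimal. Let $\boldsymbol\xi$ select the free layers and the first $y_j^*$ paid layers of each $j$. Fix a scenario and omit it from the notation.

*Step 1: construction.* Lay out the selected layers of $j$ as disjoint subintervals of $[0,1]$. Their total length is $f_j(y_j^*)$. Each module of $j$ draws an independent uniform point and survives if that point lies in one of these intervals.

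Let $R_g$ count the points in layer $g$, with $R_g=0$ for unselected layers. Then $N_j=\sum_{g\in\mathcal G_j}R_g$. Say that $a=(g,r)$ *occurs* if $R_g=r$. This event has probability $w_a$.

Let $X$ be an optimal solution of (1) for $\mathbf N$. Define

$$Y_{ia}=\begin{cases}\dfrac{r}{N_{j(a)}}\,X_{i,j(a)}&\text{if }a=(g,r)\text{ occurs},\\[1ex]0&\text{otherwise},\end{cases}\qquad x_{ia}=\mathbb E\,Y_{ia}.$$

When $a$ occurs, $Y_{ia}\le1$ and $\sum_ie_iY_{ia}\le rc_{j(a)}$. Also, $\sum_{a:\,j(a)=j}Y_{ia}=X_{ij}$ always holds. Taking expectations gives (3b)–(3d) and shows that the objective equals OPT.

It remains to prove (3e). Fix $i$ and let $B=\{a:2x_{ia}>w_a\}$. Let $C_j$ count the outcomes in $B$ that occur at facility $j$. Put $C=\sum_jC_j$ and $Y=\sum_{a\in B}Y_{ia}$. The left side of (3e) equals $\mathbb E[2Y-C]$, and $Y\le\mathbf1\{C\ge1\}$.

*Step 2: a bound for one facility.* Set $D_j=N_j$ if $N_j\le1$, and otherwise set

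$$D_j=\sum_{g\in\mathcal G_j}\frac{R_g(R_g-1)}{N_j(N_j-1)}.$$

Then $0\le D_j\le1$. For integers $R$ and $N$,

$$R(R-1)-(2R-N)(N-1)=(N-R)(N-R-1)\ge0.$$

It follows that

$$2R_g/N_j-1\le D_j\qquad\text{whenever }g\in\mathcal G_j\text{ and }N_j\ge1.\tag{6}$$

Put $\eta=(1-\delta)^n$ and $\kappa_0=1/(1+\eta)=1/(2-\theta)$. We claim that $\mathbb E\,D_j\le\kappa_0$.

Let $p=f_j(y_j^*)$. If $p\le\delta$, then $\mathbb E\,D_j\le\mathbb P(N_j\ge1)\le1-\eta\le\kappa_0$.

Suppose $p>\delta$, and put $t=1-\delta/p$. Let $P_0,P_1,P_2$ be the probabilities that $N_j=0$, $N_j=1$ and $N_j\ge2$. Two given survivors share a layer with probability $\sum_g(d_g/p)^2\le\delta/p$, where the sum is over the selected layers of $j$. Hence

$$\mathbb E\,D_j\le P_1+(1-t)P_2=1-m,\qquad\text{where }m=P_0+tP_2.$$

The generating function of $N_j$ gives

$$\eta=(1-p+pt)^n=\mathbb E\,t^{N_j}\le P_0+tP_1+t^2P_2.$$

Since $n\ge2$, we have $n^2\le4\binom n2$, and so $P_1^2\le4P_0\,\mathbb P(N_j=2)\le4P_0P_2$. Expanding with $P_0+P_1+P_2=1$ now gives

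$$m-(1-m)(P_0+tP_1+t^2P_2)=(P_0-tP_2)^2+t(4P_0P_2-P_1^2)+t(1-t)^2P_2^2\ge0.$$

Thus $m\ge(1-m)\eta$, that is, $1-m\le\kappa_0$. This proves the claim.

*Step 3: proof of (a).* If $C\ne1$, then $2Y-C\le0$. If $C=1$ and the outcome occurs at $j$, then $2Y-C\le D_j$ by (6).

Put $\alpha_j=\mathbb E[D_j\mathbf1\{C_j=1\}]$. Then $\alpha_j\le\kappa_0$ and $\mathbb P(C_j=0)\le1-\alpha_j$. The pairs $(C_j,D_j)$ are independent across facilities, so

$$\mathbb E[2Y-C]\le\sum_j\alpha_j\prod_{k\ne j}(1-\alpha_k)\le\frac12\Big(1-\prod_j(1-2\alpha_j)\Big).$$

To see the second inequality, take independent events with probabilities $\alpha_j$. The middle expression is the probability that exactly one occurs, and the last is the probability that an odd number occur.

If every $\alpha_j\le\frac12$, the last expression is at most $\frac12\le\kappa_0$. Otherwise some $\alpha_j$ lies in $(\frac12,\kappa_0]$. The product then has absolute value at most $2\kappa_0-1$, so the expression is again at most $\kappa_0$.

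*Step 4: proof of (b).* Let $p_j$ be the total width of the layers $g$ of $j$ with $(g,1)\in B$, and now put $p=\sum_jp_j\le J$. Some layer receives two points with probability at most $J\binom n2\delta$. Since $\prod_j(1-p_j)\ge(1-p)_+$,

$$\mathbb E\,Y\le\mathbb P(C\ge1)\le1-(1-p)_+^n+J\tbinom n2\delta.$$

Also, $\mathbb E\,C\ge np(1-\delta)^{n-1}\ge np-Jn^2\delta$. Hence

$$\mathbb E[2Y-C]\le2-\big(2(1-p)_+^n+np\big)+2Jn^2\delta.$$

The convex function $2(1-p)_+^n+np$ is smallest where $(1-p)^{n-1}=\frac12$, and its value there is $\beta_n$. □

**Proof of Lemma 4.** Scale so that $c=1$. By total unimodularity, $h(\mathbf z)$ is the maximum weight of a matching between $z_j$ copies of each facility $j$ and $e_i$ copies of each demand point $i$. Fix $\mathbf z$ and put $A_{jk}=-\Delta_j\Delta_kh(\mathbf z)$.

Let $j,k,l$ be facilities, not necessarily distinct. Add to $\mathbf z$ three distinct new copies $j',k',l'$, one of each. Let $M_1$ be an optimal matching when only $j'$ and $k'$ are added, and $M_2$ an optimal matching when only $l'$ is added.

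The components of $M_1\triangle M_2$ containing $j'$ and $k'$ are paths, possibly trivial, that start at these vertices. The path from $j'$ enters facility copies only through edges of $M_2$, so it cannot reach $k'$. The two paths are therefore disjoint, and one of them avoids $l'$.

If the path from $j'$ avoids $l'$, exchanging the two matchings along it gives

$$h(\mathbf z+\mathbf e_j+\mathbf e_k)+h(\mathbf z+\mathbf e_l)\le h(\mathbf z+\mathbf e_k)+h(\mathbf z+\mathbf e_j+\mathbf e_l).$$

This says $A_{jk}\ge A_{jl}$. In the other case we obtain $A_{jk}\ge A_{kl}$. The same exchange without $l'$ gives $A_{jk}\ge0$.

Hence, for each $t>0$, the relation "$A_{jk}\ge t$" is symmetric and transitive. Its indicator matrix consists of disjoint all-ones diagonal blocks, with zeros elsewhere, so it is positive semidefinite. Integrating over $t$ shows that $A$ is positive semidefinite.

Since $h$ is bounded, we may differentiate the Poisson probabilities term by term. This gives $\partial_j\partial_kF=\mathbb E\,\Delta_j\Delta_kh(\mathbf P)$, so the Hessian of $F$ is negative semidefinite. □

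**Proof of Lemma 5.** For each $j$, draw an independent $M_j\sim\mathrm{Poi}(\nu)$ and retain a uniformly random set of $\min\{n,M_j\}$ modules. Each module is retained with probability $\gamma_{n,\delta}$.

The number of retained survivors at $j$ is $\mathrm{Bin}(\min\{n,M_j\},p_j)$. It is stochastically at most $\mathrm{Bin}(M_j,p_j)$, which has distribution $\mathrm{Poi}(\nu p_j)$. Lemma 1 and the monotonicity of $h$ prove the first claim.

For the second claim, note that

$$\nu=\sum_{k=0}^{n-1}(1-\delta)^k\ge n-\binom n2\delta.$$

The map $\lambda\mapsto\mathbb E\min\{n,\mathrm{Poi}(\lambda)\}$ is non-decreasing and 1-Lipschitz, and it equals $n\gamma_n$ at $\lambda=n$. □

**Proof of Lemma 6.** While two coordinates $g,g'$ are fractional, consider the maximal segment of the cube through the current point in direction $\mathbf e_g-\mathbf e_{g'}$. Along this segment, $W$ has second derivative $-2\partial_g\partial_{g'}W\ge0$, so it is convex.

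Move to a random endpoint so as to preserve the mean, or move to the better endpoint in the deterministic version. Each move makes another coordinate binary. If one fractional coordinate remains at the end, round it up, which is feasible because $b$ is an integer. □

**Proof of Lemma 7.** The function (4) is multilinear. It is admissible because $\min\{1,\cdot\}$ is concave and non-decreasing and the $V_{sig}$ are non-negative.

The integrand in (4) has at most $J$ breakpoints. For a sum $U$ of the independent variables $V_{sig}$,

$$\mathbb E\min\{1,U\}=1-\mathbb P(U=0)-\tfrac12\mathbb P(U=\tfrac12).$$

Thus $W$ can be evaluated in polynomial time. By Lemma 6, it suffices to prove the two inequalities below.

*Step 1: $\mathcal Q(\boldsymbol y(\boldsymbol\zeta))\ge W(\boldsymbol\zeta)$ for binary $\boldsymbol\zeta\in\Xi$.* Use the independent counts of Lemma 2. A selected layer with $R_{gs}=r\ge1$ offers to serve the fraction $q_{si(g,r)}$ of each demand $i$. By (3c), its $r$ modules can honor all of these offers.

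Each demand point accepts offers in decreasing order of utility until its demand is met. The fraction it receives at utility above $v$ is then the smaller of 1 and the total offered at utility above $v$. Integrating over $v$ gives its utility per unit of demand.

By Jensen's inequality, rounding the offers at random cannot raise the expectation of this minimum. Lemma 2 completes the step.

*Step 2: $W(\boldsymbol\xi)\ge\rho(2-\kappa)\,\mathrm{LP}(\kappa)$.* Take $\boldsymbol\zeta=\boldsymbol\xi$. Fix $s,i,v$, and consider only the layers with $u_{i,j(g)}>v$ and their outcomes. Put

$$A_g=\mathbb P(V_{sig}=1),\quad z_g=\tfrac12\mathbb P(V_{sig}=\tfrac12),\quad A=\sum_gA_g,\quad z=\sum_gz_g,\quad\mu=A+z.$$

An offer $q$ is rounded to 1 with probability $(2q-1)_+$. So (3e) gives $A\le\kappa$, and (3d) gives $\mu=\sum_ax_{sia}\le1$.

Let $U=\sum_gV_{sig}$, $Z=\mathbb P(U=0)$ and $L=\mathbb E(1-U)_+$. We prove by induction on the number of layers that

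$$Z\le e^{-A-2z},\qquad L\le(1+z)e^{-A-2z}.\tag{7}$$

Both bounds hold when there are no layers. Adding a layer $g$ multiplies $Z$ by $1-A_g-2z_g\le e^{-A_g-2z_g}$. It changes $L$ to

$$(1-A_g-2z_g)L+z_gZ\le e^{-A-2z}\big[(1-A_g-2z_g)z+(1-A_g-z_g)\big].$$

Using $1-x\le(1+x)e^{-2x}$ for $x\ge0$, we have

$$1-A_g-z_g\le(1-A_g)(1-z_g)\le(1+z_g)e^{-A_g-2z_g}.$$

The bracket is therefore at most $(1+z+z_g)e^{-A_g-2z_g}$, which proves (7).

Now $z\ge(\mu-\kappa)_+$, and $(1+z)e^{-z}$ is decreasing for $z\ge0$. Hence

$$\mathbb E\min\{1,U\}=1-L\ge G(\mu):=1-\big(1+(\mu-\kappa)_+\big)e^{-\mu-(\mu-\kappa)_+}.$$

The derivative of $G$ is $e^{-\mu}$ for $\mu\le\kappa$, and $e^{-\kappa}(1+2(\mu-\kappa))e^{-2(\mu-\kappa)}$ for $\mu\ge\kappa$. It is continuous and decreasing, so $G$ is concave. Since $G(0)=0$,

$$G(\mu)\ge\mu\,G(1)=\mu\,\rho(2-\kappa).$$

Integrating $\mu$ over $v$ and summing with weights $\pi_se_i$ gives the objective (3a). □

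**Proof of Theorem 2.** Evaluate $\Phi$ at the vector that selects the layers of an optimal allocation. Lemma 5 gives $\max_\Xi\Phi\ge\gamma_{n,\delta}\,\mathrm{OPT}$.

The function $1-(1-d)^n$ is concave in $d$, so

$$\nu d\le1-(1-d)^n\qquad\text{for }0\le d\le\delta.\tag{8}$$

*Optimization.* We use the following bound (Nemirovski *et al.*, 2009, Section 2.2). Consider a concave function on a compact convex set of diameter at most $D$, with unbiased gradient estimates of norm at most $\Gamma$. After $T$ projected ascent steps of size $D/(\Gamma\sqrt T)$, the average iterate has expected optimality gap at most $D\Gamma/\sqrt T$.

To estimate the gradient of $\Phi$, draw one Poisson vector $\mathbf P^s$ for each scenario. For a paid layer $g$ of $j$, the quantity $\sum_s\pi_s\nu d_{gs}\Delta_jh(\mathbf P^s)$ is an unbiased estimate of $\partial_g\Phi$. By Lemma 4 it lies in $[0,M_g]$, where

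$$M_g=h(\mathbf e_j)\sum_s\pi_s\nu d_{gs}\le h(\mathbf e_j)\sum_s\pi_s\big(1-(1-f_{js}(1))^n\big)\le\mathcal Q(\mathbf e_j)\le\mathrm{OPT}.$$

Here we used (8) and $d_{gs}\le f_{js}(1)$.

If every $M_g$ is zero, then $\Phi$ is constant on $\Xi$. Otherwise take $D=\sqrt{JK}$ and $\Gamma=\sqrt{JK}\max_gM_g$. After $\lceil(2JK/\varepsilon)^2\rceil$ steps, the expected gap is at most $\varepsilon\,\mathrm{OPT}/2$.

Each step solves polynomially many transportation problems. Sampling with polynomial precision, and rounding the iterates down to polynomially many bits, adds at most a further $\varepsilon\,\mathrm{OPT}/2$.

*Rounding.* Let $I_{gs}\sim\mathrm{Ber}(\nu d_{gs}\zeta_g)$ be independent, and define

$$W'(\boldsymbol\zeta)=\sum_s\pi_s\,\mathbb E\,h\Big(\big(\textstyle\sum_{g\in\mathcal G_j}I_{gs}\big)_{j\in\mathcal J}\Big).$$

By Lemma 4, $W'$ is admissible. Replacing each $I_{gs}$ by a Poisson variable of the same mean and applying (5) shows that $W'\ge\Phi$.

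For binary $\boldsymbol\zeta\in\Xi$, (8) shows that $I_{gs}$ is stochastically at most $\zeta_gR_{gs}$. Hence $\mathcal Q(\boldsymbol y(\boldsymbol\zeta))\ge W'(\boldsymbol\zeta)$ by Lemma 2. Lemma 6 completes the proof. □

**Proof of Corollary 1.** We may assume $b>0$. Choose an integer $m\ge2$ and put $\tau=b/(Jm^2)$. Give every facility $m\tau$ in advance, and allocate the rest in units of $\tau$. This defines a discrete instance with

$$K=b'=Jm(m-1),\qquad f'_{js}(k)=f_{js}((m+k)\tau).$$

Its allocations are feasible for the continuous instance. By concavity, every increment of $f'_{js}$ is at most $(f_{js}(m\tau)-f_{js}(0))/m$, so $\delta=1/m$ is a step bound.

Given any feasible continuous $\boldsymbol y$, set $k_j=\lfloor(1-1/m)y_j/\tau\rfloor$. Then $\sum_jk_j\le b'$ and

$$f'_{js}(k_j)\ge f_{js}\big((1-1/m)y_j\big)\ge(1-1/m)f_{js}(y_j).$$

By Lemma 1 with independent retention, the discrete optimum is at least $(1-1/m)\,\mathrm{OPT}$.

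Take $m$ to be a sufficiently large constant multiple of $Jn^2/\varepsilon$. Part (a) follows from Lemmas 3(b) and 7, with a rational $\kappa$ just above $2-\beta_n+2Jn^2/m$. Note that $\beta_n$ increases with $n$ and $\beta_2=3/2$. Part (b) follows from Theorem 2. □

**Proof of Lemma 8.** A Label Cover instance consists of a biregular bipartite graph with sides $U$ and $V$, and a map $\phi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies the edge $uv$ if $\phi_{uv}$ sends the label of $u$ to the label of $v$.

For every $\varepsilon_0>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish two cases: all edges can be satisfied, or at most an $\varepsilon_0$ fraction can be satisfied (Arora *et al.*, 1998; Raz, 1998; see Feige, 1998, for regularity).

Fix integers $r\ge2$ and $D\ge1$. Put $\mathcal J=U\times\Sigma$ and $b_0=|U|$. Choose a uniform $v\in V$, independent uniform neighbors $u_1,\dots,u_r$ of $v$, and an independent uniform map $\chi:\Sigma'\to\{1,\dots,r\}$. Set

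$$S=\{(u_t,\sigma):1\le t\le r,\ \chi(\phi_{u_tv}(\sigma))=t\}.$$

This distribution can be listed in polynomial time.

*Yes case.* Given a labeling that satisfies every edge, take each $u$ together with its label. If $v$ has label $\tau$, the element chosen for $u_{\chi(\tau)}$ belongs to $S$.

*No case.* Put $M_u=\sum_\sigma N_{(u,\sigma)}$ and $L_u=\{\sigma:N_{(u,\sigma)}>0\}$. Call $(\mathbf N,v,u_1,\dots,u_r)$ *good* if every $M_{u_t}\le D$ and the $r$ sets $\phi_{u_tv}(L_{u_t})$ are pairwise disjoint.

Each $u_t$ is uniform on $U$, so $\mathbb E\,M_{u_t}\le\Lambda$. By Markov's inequality, some $M_{u_t}$ exceeds $D$ with probability at most $r\Lambda/D$.

Next, fix $\mathbf N$ and $t\ne t'$. Let $\omega$ be the probability that $L_{u_t}$ and $L_{u_{t'}}$ both have size at most $D$ and have intersecting images. Consider the following random labeling, in which empty lists give arbitrary labels.

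- Each $u$ receives a uniform member of $L_u$.
- Each $v$ picks a uniform neighbor $u'$ and receives the image under $\phi_{u'v}$ of a fresh uniform member of $L_{u'}$.

This labeling satisfies at least an $\omega/D^2$ fraction of the edges in expectation, so $\omega\le D^2\varepsilon_0$. The probability of not being good is therefore at most $r\Lambda/D+r^2D^2\varepsilon_0$.

Fix a good tuple and put $M=\sum_tM_{u_t}$. Group the counts $N_{(u_t,\sigma)}$ by the image $\tau=\phi_{u_tv}(\sigma)$. By disjointness, each $\tau$ receives a positive count from at most one index $t$. Over the choice of $\chi$, we thus have

$$N(S)=\sum_\tau k_\tau B_\tau,$$

where the $k_\tau$ are non-negative integers with sum $M$ and the $B_\tau\sim\mathrm{Ber}(1/r)$ are independent.

Among distributions on $[0,k_\tau]$ with a given mean, the one supported on the endpoints minimizes the expectation of every concave function. Replacing each $k_\tau B_\tau$ by $\mathrm{Bin}(k_\tau,1/r)$ therefore gives

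$$\mathbb E_\chi\min\{m,N(S)\}\le\mathbb E\min\{m,\mathrm{Bin}(M,1/r)\}\le\Psi\Big(\frac M{r-1}\Big),$$

where $\Psi(\lambda)=\mathbb E\min\{m,\mathrm{Poi}(\lambda)\}$. The second inequality holds because $e^{-1/(r-1)}\le1-1/r$, so that $\mathrm{Ber}(1/r)$ is stochastically at most $\mathrm{Poi}(1/(r-1))$.

The derivative $\Psi'(\lambda)=\mathbb P(\mathrm{Poi}(\lambda)<m)$ lies in $[0,1]$ and is decreasing. Since $\mathbb E\,M\le r\Lambda$, Jensen's inequality yields

$$\mathbb E\min\{m,N(S)\}\le\Psi(\Lambda)+\frac\Lambda{r-1}+m\Big(\frac{r\Lambda}D+r^2D^2\varepsilon_0\Big).$$

Choose $r$, then $D$, then $\varepsilon_0$, so that the error terms total at most $\varepsilon$. □

**Proof of Theorem 3.** Use the elements of Lemma 8 as facilities and the sets $S$ as hazard scenarios. All module sizes and utilities equal 1, and there is one demand point. Put $f_{jS}\equiv0$ for $j\notin S$. Let $\varepsilon'$ be the error in Lemma 8.

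(a) Apply the lemma with $m=\Lambda=n$. Let the demand be $n$, and set

$$K=\lceil1/\delta\rceil,\qquad b=Kb_0,\qquad f_{jS}(y)=\min\{1,y/K\}\quad\text{for }j\in S.$$

In the yes case, giving $K$ units to each of the $b_0$ chosen facilities earns $n$.

In the no case, take any feasible $\boldsymbol y$, integer or real, and let $N_j\sim\mathrm{Bin}(n,\min\{1,y_j/K\})$ be independent. Then $\mathbb E\,N(\mathcal J)\le nb_0$, so

$$\mathcal Q(\boldsymbol y)=\mathbb E\min\{n,N(S)\}\le n\gamma_n+\varepsilon'.$$

(b) Apply the lemma with $m=1$ and $\Lambda=\theta$. Let the demand be 1, and set $K=1$, $b=b_0$ and $f_{jS}(y)=\delta y$ for $j\in S$.

In the yes case the optimum is at least $\theta$. In the no case, take any feasible $\boldsymbol y$ and let $N_j\sim\mathrm{Ber}(\theta y_j)$ be independent. Then

$$\mathcal Q(\boldsymbol y)=\mathbb E\min\{1,N(S)\}\le1-e^{-\theta}+\varepsilon'.$$

In both constructions, $\mathcal Q(\boldsymbol y)$ can be computed exactly in polynomial time by convolution. For small $\varepsilon'$, an algorithm with the stated ratio therefore distinguishes the two cases.

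If the ratio holds only in expectation, the output exceeds the no-case bound with probability at least a positive constant in the yes case, because $\mathcal Q\le n$. It never does so in the no case. Repetition then gives NP = RP. □
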